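# How good are global Newton methods for real polynomial systems?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** 1) A randomized global Newton method is given for n real homogeneous equations of a common degree d ≥ 2 in n+1 unknowns. On a Gaussian (Kostlan) system with N coefficients, it finds a certified real approximate root in $N^{1+o(1)}$ real-number operations, with probability tending to 1 as n → ∞, uniformly in d. 2) This solves the real version of Smale's 17th problem for equal degrees, with randomization allowed and success required with high probability. No spare unknowns are needed.

**KEYWORDS:** Global Newton methods, random polynomial systems, Smale's 17th problem, computational complexity

Goldstein (1989) measures a global Newton method by the work it needs to reach an approximate root, a point from which the ordinary Newton iteration converges. His estimate for the method of Smale (1986) assumes that the Jacobian is uniformly invertible on a whole level set. For polynomial systems one would like to do without this assumption.

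Over the complex numbers, singular Jacobians have real codimension 2, and a generic continuation path misses them. This fact underlies the solution of the 17th problem of Smale (1998), which asks for an approximate root of a random system in polynomial time. See Beltrán and Pardo (2009), Bürgisser and Cucker (2011), and Lairez (2017, 2020).

Smale also raised the question for real systems. There the singular Jacobians form a hypersurface, and paths turn back at folds. Real roots are plentiful: their expected number is $d^{n/2}$ (Shub and Smale 1993), and one exists with high probability (Subag 2023). The closest algorithmic work is that of Montanari and Subag (2024), surveyed in Subag (2026). They allow unequal degrees and solve $n-O(\sqrt{n\log n})$ equations in polynomial time. They solve all n equations only when the largest degree exceeds about $n^2$. We solve all n equations for every common degree, including d = 2.

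We take from Subag (2021) and Montanari and Subag (2024) the device of mutually orthogonal steps, each of which meets fresh Gaussian coefficients. The price is one unknown per step, and a square system has none to spare. Our main task is to show that almost all the spent unknowns can be recovered, because near the end of the run the system is nearly linear in them.

A *Kostlan system* is $F_i(x)=\langle T_i,x^{\otimes d}\rangle$ for $1\le i\le n$ and $x\in\mathbb R^{n+1}$, where the $T_i$ are independent standard Gaussian symmetric tensors. It has $N=n\binom{n+d}{d}$ coefficients. Put $\|F\|^2=\sum|T_i|^2$. Single bars denote Euclidean norms.

**THEOREM 1. KANTOROVICH (1948).** Let G be a differentiable map between Banach spaces with $\|G'(z)^{-1}\|\le1/\mu$. Let G′ be Λ-Lipschitz on the ball of radius $R=2\|G(z)\|/\mu$ about z. If $\Lambda\|G(z)\|\le\mu^2/4$, then the ball contains a root $z^*$ with $\|G'(z^*)^{-1}\|\le2/\mu$, and the j-th Newton iterate from z is within $2R\,2^{-2^j}$ of it.

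Call a unit vector x a *certified approximate root* if the least singular value μ of $F'(x)|x^\perp$ is positive and

$$3d^2\|F\|\,|F(x)|\le\mu^2/4. \tag{1}$$

Since $\|F''\|\le3d^2\|F\|$ within distance 1/d of x, and $\mu\le d\|F\|$, Theorem 1 then applies to F on $x+x^\perp$.

An *operation* is an exact real arithmetic operation, a comparison, a square root, or a standard Gaussian draw.

**THEOREM 2.** There is an algorithm that, given n real forms of degree d ≥ 2 in n+1 unknowns, performs at most

$$N\,2^{O((\log n)^{3/4})}\log d$$

operations and returns either a certified approximate root or "failure". On a Kostlan system the probability of failure, over the input and the draws, tends to 0 as n → ∞, uniformly in d.

**NOTATION.** We assume n large. "Whp" means with probability 1−o(1), uniformly in d. Set

$$\ell=\lceil\log_2n\rceil,\qquad \omega=\lceil\log_2\ell\rceil,\qquad K_j=2^{\omega^{j+1}}\quad(1\le j\le4).$$

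Each of $\ell,K_1,K_2,K_3,K_4,n$ eventually exceeds every fixed power of its predecessor.

Two small absolute constants $c_0$ and κ are chosen in Lemma 5. The letters c and C denote positive constants, which in Lemmas 3–5 do not depend on $c_0$ or κ. Constants implicit in O(·) and ≍ may depend on them. We write $a\lesssim b$ for $a\le\ell^{O(1)}b$.

Let $\psi(q)=(1+q/d)^d$. Starting from $k_1=c_0n$ and $q_0=0$, define

$$\epsilon_s=\begin{cases}\ell^{-2},&k_s\ge K_4,\\ \omega^{-6},&k_s<K_4,\end{cases}\qquad k_{s+1}=(1-\kappa^2\epsilon_s^2)k_s,\qquad \delta_s^2=\epsilon_s^2\,\frac{k_s}{n}\,\frac{d+q_{s-1}}{d-1},$$

$$q_s=q_{s-1}+\delta_s^2,\qquad\tau_s=\psi'(q_s),\qquad\nu_s=k_s\sqrt{\tau_{s-1}/n},\qquad\rho_s=\nu_s\delta_s/\epsilon_s .$$

Here $\delta_s$ will be the step length, $\nu_s$ the damping parameter, and $\rho_s$ the size of the predicted residual.

Let $t_0,t_1,t_2$ be the last indices at which $k_s$ is at least $K_4$, $K_1$, $\ell^{1/16}$ respectively. After $t_2$ we use instead

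$$\delta_s=\lambda_s/\sqrt n,\qquad\lambda_{t_2+1}=\ell^{-1/16},\qquad\lambda_{s+1}=\lambda_s^2,\qquad\sigma_s=\ell^{1/8}\lambda_s/n,$$

with $q_s$ and $\tau_s$ defined as before. Let T−1 be the first index with $\lambda_s\le1/K_3$. Then

$$T=O(\ell^5),\qquad T-t_0=O(\omega^{17}),\qquad T-t_2\le\omega,\qquad\sum_{s\le t_2}\epsilon_s^3=o(1).$$

Since $\sum\epsilon_s^2k_s\le c_0n/\kappa^2$, both $q_T$ and $\tau_T$ are O(1). For $s\le t\le t_2$ we also have

$$\tau_s-\tau_{s-1}=(1+o(1))\frac{\epsilon_s^2\nu_s^2}{k_s},\qquad\tau_t-\tau_{s-1}\asymp\frac{k_s-k_{t+1}}n. \tag{2}$$

**ALGORITHM RGN.** Draw $T-t_2$ independent Kostlan systems. Take orthogonal combinations of these and F to obtain systems f and $g_s$, $t_2<s\le T$, such that F is proportional to $f+\sum\sigma_sg_s$. If F is Kostlan, then f and the $g_s$ are independent and Kostlan. With these systems fixed, perform $M=2^{3\lceil\ell^{3/4}\rceil}$ independent runs of the following kind.

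Draw a uniformly random orthogonal matrix O, and regard all systems as functions of $z\in\mathbb R^n$ through $x=O(1,z/\sqrt d)$. Each component of f then has covariance $\psi(\langle z,\tilde z\rangle)$. Draw independent $\beta_s\sim N(0,\delta_s^4I)$ for $1\le s\le T$, and set

$$z_0=0,\qquad r_0=f(0)+\sum_s\beta_s,\qquad e_0=0.$$

The steps will be $\Delta_s=\delta_su_s$ with orthonormal $u_s$. Write $E_s=\operatorname{span}(u_1,\dots,u_s)$, $z_*=z_{t_1}$ and $D_*=f'(z_*)$. Let Π be the orthogonal projector onto $(D_*E_{t_0})^\perp$. Put $\Pi_s=I$ for $s\le t_1+1$, and $\Pi_s=\Pi$ afterwards.

At step s let $J=\Pi_sf'(z_{s-1})|E_{s-1}^\perp$, regarded as a map into the range of $\Pi_s$.

a) If $s\le t_2$, put $\xi_s=0$ and take the damped Newton correction
$$w=-J^T(JJ^T+\nu_s^2)^{-1}\Pi_s(\kappa\epsilon_s^2r_{s-1}+e_{s-1}).$$

b) If $s>t_2$, put $\xi_s=\sigma_sg_s(z_{t_2})$. Let $W_s$ be the spectral subspace of $JJ^T$ for eigenvalues at most ℓ/n, and let $P_{W_s}$ be its projector. Let w be the shortest solution of
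$$Jw=-(\Pi-P_{W_s})(r_{s-1}+e_{s-1}+\xi_s).$$

If $|w|>\delta_s$, replace w by 0. Choose a multiple v of a least right singular vector of J so that $|w+v|=\delta_s$. Set $\Delta_s=w+v$, $z_s=z_{s-1}+\Delta_s$, and

$$r_s=\Pi_s(r_{s-1}+e_{s-1}+\xi_s)+J\Delta_s,\qquad e_s=f(z_s)-f(z_{s-1})-f'(z_{s-1})\Delta_s-\beta_s .$$

By induction,

$$\Pi_s\Big(f(z_s)+\sum_{j>s}\beta_j+\sum_{j\le s}\xi_j\Big)=\Pi_s(r_s+e_s). \tag{3}$$

Hence, with $\Xi=\sum\xi_s$, we can solve for $\chi\in E_{t_0}$ in

$$f(z_T)+\Xi+D_*\chi=r_T+e_T. \tag{4}$$

From $\hat z=z_T+\chi$ take $\lceil3\log_2(nd)\rceil$ Newton steps for F. If they are defined, normalize the resulting x, and return it if it passes the test (1). If no run passes, return "failure".

**REMARK 1.** The steps a) reduce the residual until about $\ell^{1/16}$ nearly singular directions remain. To get that far we drop $t_0$ equations, one for each early direction, and (4) restores them. The steps b) succeed only if each $\xi_s$ happens to cancel the residual in $W_s$. This has probability $n^{-o(1)}$, which is why the run is repeated.

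**THE FAVOURED RUN.** We first study a run in which these cancellations are forced. For $s>t_2$ draw an independent $\xi_s^0\sim N(0,\sigma_s^2\psi(q_{t_2})I)$. Give $\xi_s$ the same component orthogonal to $W_s$ as $\xi_s^0$; this determines $\Delta_s$. Then choose the component of $\xi_s$ in $W_s$ so that $P_{W_s}r_s$ is uniform in the ball of radius $1/(nK_4)$ in $W_s$.

Until the proof of Theorem 2, "the run" means the favoured run. It agrees with the true run through step $t_2$.

The first lemma is a form of the Gaussian conditioning used by Bolthausen (2014) and Subag (2021). For $\zeta\in\mathbb R^T$, let $\zeta^t$ be ζ with the coordinates after the t-th set to zero. Put $\delta=(\delta_1,\dots,\delta_T)$, and let $P_t$ project onto $E_t^\perp$.

**LEMMA 1.** On an enlarged probability space, for each $t\le T$ and with $\zeta_s=\langle u_s,z\rangle$,

$$f(z)=h(\zeta^t)+\sum_{s\le t}\zeta_sA(\zeta^{s-1})u_s+A(\zeta^t)P_tz+H_t(\zeta^t,P_tz). \tag{5}$$

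Here h, A and $H_t$ are centred Gaussian polynomial maps with independent, identically distributed entries, as follows.

- A is n×n matrix valued, with covariance $\psi'(\langle\zeta,\tilde\zeta\rangle)$.
- $h=h_0+\dots+h_T$ has independent summands, and $h_0=f(0)$. For s ≥ 1, $h_s$ has covariance $\psi(q+p)-\psi(q)-\psi'(q)p$, where $q=\langle\zeta^{s-1},\tilde\zeta^{s-1}\rangle$ and $p=\zeta_s\tilde\zeta_s$.
- $H_t(\zeta,w)$ has covariance of the same form, with $q=\langle\zeta,\tilde\zeta\rangle$ and $p=\langle w,\tilde w\rangle$.

The maps h and A and the draws of the run are mutually independent. The map $H_t$ is independent of the σ-field $\mathcal F_t$ generated by the draws and by the restrictions of h and A to the first t coordinates.

**PROOF.** For t = 0, split f into its constant, linear and higher parts.

Given (5) at t, the vector $u_{t+1}$ is $\mathcal F_t$-measurable. For $w\perp E_{t+1}$, split $H_t(\zeta^t,\zeta_{t+1}u_{t+1}+w)$ into its parts of degree 0, 1 and at least 2 in w. By rotation invariance these are conditionally independent. They have the covariances prescribed for $h_{t+1}$, for $(A(\zeta^{t+1})-A(\zeta^t))w$, and for $H_{t+1}$. Extend the last two to all $w\in\mathbb R^n$ with independent auxiliary coefficients. The resulting conditional laws do not depend on $\mathcal F_t$. ∎

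Put $B_s=A(\delta^s)$. Then $f'(z_s)=B_s$ on $E_s^\perp$, and $e_s=h_s(\delta^s)-\beta_s$. The entries of $e_s$ have variance at most $3\delta_s^2(\tau_s-\tau_{s-1})=O(\delta_s^4)$. For $j\le t$,

$$f'(z_t)u_j=\partial_jh(\delta^t)+B_{j-1}u_j+\sum_{j<s\le t}\delta_s\,\partial_jA(\delta^{s-1})u_s. \tag{6}$$

With independent Brownian bridges we interpolate the $B_s$ by a standard matrix Brownian motion B(τ), so that B(0) = 0 and $B(\tau_s)=B_s$. It remains a Brownian motion when $\mathcal F_s$ is revealed at time $\tau_s$.

The next lemma explains the $\beta_s$: they keep part of each column (6) hidden from the algorithm.

**LEMMA 2.** a) We have $e_s=e_s^\circ+e_s'$, where $e_s^\circ$ is an isotropic Gaussian vector of no larger variance. It is independent of A, B(·), $u_1,\dots,u_s$, $r_s$ and $\Pi_{s+1}$. Whp $|e_s'|\le2\sqrt n\,\delta_s^4$ for all s.

b) Suppose $j\le t=t_1$, or $t_0<j\le t$. Then $f'(z_t)u_j$ has an isotropic Gaussian summand of variance at least $\delta_j^2/2$. This summand is independent of the rest of that column, of $f'(z_t)|u_j^\perp$, of A, and of $u_1,\dots,u_t$, taken jointly.

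**PROOF.** The steps depend on h and the β's only through fixed linear observations. These are $r_0$, the $e_s$, and, from step $t_1+2$ on, the vectors $\partial_ih(\delta^{t_1})$ with $i\le t_0$.

a) Let $e_s'$ be the conditional mean of $e_s$ given the other observations used up to step s+1. These are independent of $h_s$, and they involve $\beta_s$ and $h_0$ only through $h_0+\beta_s$. Thus $e_s'$ is isotropic Gaussian with variance at most $\delta_s^8$.

b) For $y\in\mathbb R^n$, add $(\zeta_j^2-\delta_j^2)y$ to h and add $\delta_j^2y$ to $\beta_j$. No observation used in the first t steps changes. By (6), column j changes by $2\delta_jy$, and no other column changes.

The coefficient of $\zeta_j^2$ in h has variance at least 1/4. So in standard Gaussian coordinates this shift has squared length at most $6|y|^2$. Condition on the coordinates orthogonal to all these shifts. ∎

For a p×p′ matrix B put $X=X(B,\nu)=\nu^2(BB^T+\nu^2)^{-1}$. Suppose B moves as a Brownian motion. By Itô's formula, X has drift

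$$\nu^{-2}\big[(\operatorname{tr}X)(X-2X^2)+(p-p')X^2+2(I-X)X^2\big]. \tag{7}$$

Indeed, with $S=BB^T$ and $R=X/\nu^2$, the drift of S is p′I, and
$$dS\,R\,dS=[\operatorname{tr}(SR)I+(\operatorname{tr}R)S+2SR]\,d\tau .$$

The quadratic variation of $a^TXa$ has rate $4\nu^4|Ra|^2|B^TRa|^2\le4\nu^{-2}(a^TXa)^2$. By Minkowski's inequality, the same relative bound holds for tr(ZX) with Z positive semidefinite.

For square B put Y = X/ν and m = tr Y. A *characteristic* is a solution of $d\nu/d\tau=-m$, stopped when it reaches a given $\underline\nu>0$. This tool comes from random matrix theory; see Huang and Landon (2019) and von Soosten and Warzel (2019). Everything below applies equally to $B^T$.

**LEMMA 3.** a) Suppose that $m\underline\nu\ge k\ge C$ at the start of a characteristic. Let a positive semidefinite Z be known at a fixed time τ′, no earlier than the start. Except with probability $Ce^{-c\sqrt k}$, tr(ZY) stays within a factor $1\pm k^{-1/4}$ of its value at τ′ until the characteristic stops.

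b) Start characteristics from a grid of mesh at most $\underline\nu^2/\nu_b$ in $[\nu_a,\nu_b]$. At any later time, each $\nu>2\underline\nu$ between the extreme characteristics is within $\underline\nu$ of one that has not stopped.

**PROOF.** a) We have $\partial_\nu Y=\nu^{-2}(X-2X^2)$, so the motion of ν cancels the first term in (7). The remaining drift of Y lies between 0 and $\nu^{-2}Y$. Hence log tr(ZY) has drift and quadratic variation rates of size at most $C\nu^{-2}$.

While m is at least half its initial value,
$$\int\nu^{-2}d\tau=\int\frac{|d\nu|}{m\nu^2}\le\frac2k .$$
Apply the exponential martingale inequality, first with Z = I and then with the given Z.

b) We have $|\partial_\nu m|\le m/\nu$, and m/ν decreases in ν. So for neighbouring characteristics ν < ν′, the product ν(ν′−ν) does not increase. Their gap is therefore at most $\underline\nu$ until the lower one stops. ∎

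**LEMMA 4.** Whp, for $1\le\tau\le\tau_T$ we have $\|B(\tau)\|=O(\sqrt n)$, and B(τ) satisfies

$$c\,\nu\sqrt{n/\tau}\le\operatorname{tr}X\le C\,\nu\sqrt{n/\tau} \tag{8}$$

for $\sqrt{K_1/n}\le\nu\le\sqrt{n\tau}$. For $\tau\ge\tau_{t_1}$, the square matrix $\Pi B(\tau)|E_{t_0}^\perp$ also satisfies (8). For this matrix the range extends down to $\nu=\ell^{1/32}/\sqrt n$ once $\tau\ge\tau_{t_1}+K_1^{3/4}/n$.

**PROOF.** The norm bound is standard. Apply Lemma 3 from τ = 0, with $\underline\nu=\frac13\sqrt{K_1/n}$ and a grid in $[1,\ell\sqrt n]$. There are $n^{O(1)}$ characteristics, and we may take $k=K_1^{1/3}$.

On the characteristic starting at $\nu^0$ we have $m=(1+o(1))n/\nu^0$, so $\nu=\nu^0-(1+o(1))\tau n/\nu^0$. Until it stops, $\nu^0$ is therefore within absolute factors of $\nu+\sqrt{n\tau}$. Comparable values of ν give comparable X, and (8) follows.

By Lemma 2b), $D_*$ is almost surely injective on $E_{t_0}$, so the second matrix is square. Deleting a row or column changes tr X by at most 1, which gives (8) for that matrix.

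After time $\tau_{t_1}$ it is itself a Brownian motion. Apply Lemma 3 to it with $\underline\nu=\frac13\ell^{1/32}/\sqrt n$ and a grid in $[\sqrt{K_1/n},K_1^2/\sqrt n]$. The total failure probability is $K_1^{O(1)}\exp(-\ell^{c})=o(1)$. The lowest characteristic stops within time $O(\sqrt{K_1}/n)$. The highest stays above $\sqrt{K_1/n}$, because $\tau_T-\tau_{t_1}=O(K_1/n)$. ∎

**REMARK 2.** The number of singular values below Cν is at least
$$\operatorname{tr}X(\nu)-2C^{-2}\operatorname{tr}X(C\nu).$$
So (8) also shows that the number below ν is of order $\nu\sqrt n$, away from the lower end of the range.

The matrix J lacks at most T columns of the first square matrix.After Π is introduced it lacks at most $T-t_0$ columns of the second. Consequently:

- For $s\le t_2$, tr X(J,$\nu_s$) is within absolute factors of $k_s$, and J has a singular value at most $\epsilon_s^2\nu_s$.
- For $s>t_2$, tr X(J,$\sqrt{\ell/n}$) $=O(\sqrt\ell)$, and J has a singular value at most $\ell^{1/16}/\sqrt n$.

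We now show that the steps a) make progress. The correction reduces the residual in the well conditioned directions, while the motion of the Jacobian carries the rest of the residual into those directions. Write $w=w_s^\circ+w_s'$, where $w_s^\circ$ is the contribution of $e_{s-1}^\circ$.

**LEMMA 5.** If $c_0$ and then κ are small enough, then whp for all $s\le t_2$,

$$|r_s|=O(\rho_s),\qquad|w_s^\circ|+|w_s'|=O(\epsilon_s\delta_s),\qquad|Jv|\le2\epsilon_s^2\nu_s\delta_s .$$

Moreover $\sum_{s\le t_2}|w_s'|^2/\delta_s^2\le10^{-3}$.

**PROOF.** Drop the subscript s from the parameters. Put $r=\Pi_sr_{s-1}$, X = X(J,ν), $R=X/\nu^2$, and

$$V_s=|r|^2+c_1\kappa\,r^TXr,\qquad\Phi_s=V_s/\rho_s^2,$$

where $c_1$ is a small absolute constant. Whp $\Phi_1\le\Phi^*=Cc_0^{-3}$. Assume inductively that $\Phi_s\le2\Phi^*$. The Gaussian and martingale estimates below fail with probability $O(k^{-1/2})$, and $\sum k_s^{-1/2}=o(1)$. Note that $k^{-1/4}\le\epsilon^2$.

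The vector $e^\circ=\Pi_se_{s-1}^\circ$ has variance $O(\epsilon^4\rho^2/k)$. So $e^{\circ T}Xe^\circ=O(\epsilon^4\rho^2)$, and its inner product with an independent unit vector is $O(\epsilon^3\rho)$. Also $|e_{s-1}'|=O(\epsilon^4\rho)$. Since $|J^TRa|^2\le a^TXa/\nu^2$,

$$|w^\circ|=O(\epsilon\delta),\qquad|w'|\le\big(\kappa\epsilon\sqrt{\Phi_s}+O(\epsilon^2)\big)\delta. \tag{9}$$

Thus w is not replaced by 0, and Remark 2 bounds Jv. It follows that

$$r_s=r-\kappa\epsilon^2(I-X)r+Xe^\circ+O(\epsilon^3\rho)=r+O(\epsilon^2\rho).$$

We pass from $V_s$ to $V_{s+1}$ in four stages, suppressing errors $O(\epsilon^3\rho^2)$.

(i) Replace r by $r_s$. This lowers V by at least $\kappa\epsilon^2(|r|^2-r^TXr)$.

(ii) Delete the column $u=u_s$. Since $u^TJ^TRJu=O(\epsilon^2)$, the Sherman–Morrison formula shows that $r_s^TXr_s$ rises by at most $2\nu^2(r_s^TRJu)^2$.

In $\nu\,r_s^TRJu$, the vector v contributes $O(\epsilon^2\rho)$. So does $w^\circ$, because $e^\circ$ is independent of r and J, and $r_s-r=O(\epsilon^2\rho)$. Using (9) for w′, we find that V rises by at most $Cc_1\kappa^3\Phi^*\epsilon^2|r|^2$.

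(iii) Let the matrix $\Pi_sB(\tau)|E_s^\perp$ move from time $\tau_{s-1}$ to $\tau_s$. Use (7) and the inequality $x-2x^2\le\frac12-x$. The martingale term and the last two drift terms are within the suppressed error, and $r_s^TXr_s$ varies by only $O(\epsilon^2\rho^2)$ during the interval. Hence V changes by at most

$$c_1\kappa\vartheta\left(\tfrac12|r|^2-r^TXr\right),\qquad\vartheta=\nu^{-2}\int\operatorname{tr}X\,d\tau .$$

By (2) and (8), $c\epsilon^2\le\vartheta\le C\epsilon^2$.

(iv) Replace $\nu_s$ by $\nu_{s+1}$ and $\Pi_s$ by $\Pi_{s+1}$. The first change increases X by at most a factor $1+2c_0\epsilon^2$. The second cannot increase V, since
$$r^TXr=\min_a\big(|r+Ja|^2+\nu^2|a|^2\big).$$

Choose $c_1$ so that $c_1\vartheta\le\epsilon^2$. Then (i) and (iii) together lower V by at least $\frac12c_1\kappa\vartheta|r|^2$. This dominates (iv) if $c_0$ is small, and it dominates (ii) if κ is then small. Since $\rho_{s+1}^2\ge(1-3\kappa^2\epsilon^2)\rho_s^2$, we get

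$$\Phi_{s+1}\le(1-c\kappa\epsilon_s^2)\Phi_s+O(\epsilon_s^3).$$

As $\sum\epsilon_s^3=o(1)$, the induction closes. Summing gives $\sum\kappa^2\epsilon_s^2\Phi_s\le C\kappa\Phi^*$. With (9), this proves the last assertion for small κ. ∎

To recover the spent unknowns we need norms adapted to the Jacobian. Given a square B and ν > 0, put $|B|=(B^TB)^{1/2}$ and

$$\|a\|_+^2=\nu^{-1}a^T(|B|+\nu)a,\qquad\|a\|_-^2=\nu\,a^T(|B|+\nu)^{-1}a .$$

On the target space use $|B^T|$ instead. These norms are dual, and $\|a\|_-\le|a|\le\|a\|_+$. A singular value decomposition shows that

$$\|Ba\|_-\le\nu\|a\|_+\le2\|Ba\|_-+2\nu|a|, \tag{10}$$

and likewise for $B^T$. Linear and bilinear maps will be measured from + to −.

Set $\bar\nu=K_2/\sqrt n$ and $\theta_s=(1+k_s/K_2)^{1/2}$. Note that $\theta_s$ decreases in s, and that $\delta_s\sqrt{K_2}=O(\theta_s\bar\nu)$. From now on:

- $\|\cdot\|_\pm$ refers to the pair $(B_*,\bar\nu)$, where $B_*=B_{t_1}$.
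- $\|\cdot\|_{\pm,s}$, for $s\le t_1$, refers to the pair $(B_{s-1},\theta_s^2\bar\nu)$.

Since $\|B_*\|=O(\sqrt n)$, summing over the O(ℓ) indices i ≥ 0 with $2^i\bar\nu\le\sqrt n$ gives

$$\|a\|_-^2\asymp\bar\nu\sum_ia^TY(2^i\bar\nu)a,\qquad\|a\|_+^2\asymp|a|^2+\sum_i2^ia^T\big(I-X(2^i\bar\nu)\big)a. \tag{11}$$

Here X and Y are formed from $B_*$ or $B_*^T$, according to the space containing a.

Let wd(V) be the Gaussian width of V, that is, $\mathbb E\sup_{a\in V}\langle g,a\rangle$ for standard Gaussian g. By (8) and (11), the unit ball of $\|\cdot\|_+$ has width $\lesssim\sqrt{K_2}$. Likewise that of $\|\cdot\|_{+,s}$ has width $\lesssim\theta_s\sqrt{K_2}$.

**LEMMA 6.** Let G be a centred Gaussian polynomial map with independent, identically distributed components. Suppose their derivatives of orders 0 to 3 along unit vectors have variance O(1) on a bounded convex set Z. For j ≤ 2 and subsets $V_0,\dots,V_j$ of the Euclidean unit balls,

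$$\mathbb E\sup_{z\in Z,\ v_i\in V_i}\langle v_0,G^{(j)}(z)[v_1,\dots,v_j]\rangle=O\Big(\mathrm{wd}(Z)+\sum_i\mathrm{wd}(V_i)\Big).$$

**PROOF.** Changing one argument at a time shows that the process is O(1)-Lipschitz, in $L^2$, as a function of $(z,v_0,\dots,v_j)$. Compare it with a linear Gaussian process by the Sudakov–Fernique inequality (Vershynin 2018, Section 7.2). ∎

The Taylor coefficients of ψ are at most those of $e^q$. So on bounded sets, Lemma 6 applies uniformly in d to h, to $H_{t_1}$, to the $g_s$, and to $(\zeta,w)\mapsto A(\zeta)w$.

The map A is not independent of $B_s$, but

$$A(\zeta)=\tau_s^{-1}\psi'(\langle\zeta,\delta^s\rangle)B_s+\text{a Gaussian map independent of }B_s .$$

The first term is controlled by (10), and the second by Lemma 6. By Markov's inequality, whp the derivatives of A of orders 1 and 2, for |ζ| = O(1), have norm

$$\lesssim\sqrt{K_2}\ \text{ in the norms }\pm,\qquad\lesssim\theta_s\sqrt{K_2}\ \text{ in the norms }\pm,s. \tag{12}$$

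**LEMMA 7.** Whp the following hold for all $s\le t_1$ and all $a=\sum a_ju_j\in E_{t_1}$.

a) $\|u_s\|_-\lesssim1/\theta_s$ and $\|u_s\|_+\lesssim\theta_s$.

b) $\|D_*u_s\|_-\lesssim\theta_s\bar\nu$.

c) $|a_s|\lesssim\theta_s\,\big(a^TX(B_*^T,\bar\nu)a\big)^{1/2}$.

d) $\theta_s\bar\nu|a_s|\lesssim|\Pi_0D_*a|+\bar\nu|a|$, where $\Pi_0$ projects onto the left singular vectors of $B_*$ with singular value at most $\bar\nu$.

**PROOF.** Use the first grid of characteristics from Lemma 4. By (2) and (8), a characteristic that ends near $2^i\bar\nu$ at time $\tau_{t_1}$ has height $\asymp2^i\bar\nu+k_s/\sqrt n$ at time $\tau_{s-1}$. So Lemma 3 and (11) give

$$\|y\|_-\lesssim\theta_s^{-1}\|y\|_{-,s}\qquad\text{for }\mathcal F_{s-1}\text{-measurable }y. \tag{13}$$

This holds whp simultaneously for any $\ell^{O(1)}$ such vectors.

a) The first bound is (13) with $y=u_s$.

Next, $B_{s-1}\Delta_s=r_s-r_{s-1}-e_{s-1}$, and $e_{s-1}$ is independent of A. Lemma 5, the width bound and (10) therefore give

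$$\|B_{s-1}u_s\|_{-,s}\lesssim\theta_s^2\bar\nu,\qquad\|u_s\|_{+,s}\lesssim1. \tag{14}$$

Follow the second sum in (11), with $a=u_s$, from time $\tau_{s-1}$ to $\tau_{t_1}$, stopping if (8) fails. By (14) its initial value is $\lesssim\theta_s^2$. By (7), the drift of $u_s^T(I-X)u_s$ is at most $\nu^{-2}\operatorname{tr}X=O(\sqrt n/\nu)$. The elapsed time is $O(k_s/n)$, so the expectation of each term in the sum rises by $O(k_s/K_2)$. Markov's inequality gives the second bound.

b) Use (6) for column j. The vector $\partial_jh(\delta^{t_1})$ is isotropic Gaussian and independent of A. Its variance is $O(\delta_j^2+\sum_{s>j}\delta_s^4)=O(k_j/n)$, so its norm is $\lesssim\theta_j\bar\nu$.

The same bound holds for $B_{j-1}u_j$, by (13) and (14). Finally, (12), (14) and (13) give $\|\partial_jA(\delta^{s-1})u_s\|_-\lesssim\sqrt{K_2}$, and $\delta_s\sqrt{K_2}=O(\theta_j\bar\nu)$ for s > j.

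c) Take a characteristic ending near $\bar\nu$, and use Y, formed from $B^T$, as an inner product along it. At time $\tau_{s-1}$ its height is $\nu'\asymp\theta_s^2\bar\nu$. Put $X'=X(B_{s-1}^T,\nu')$. By Lemma 5, $u_s^TX'u_s=1-o(1)$.

Let $y\in E_{s-1}$ satisfy $y^TX'y=1$. Since $y\perp v$,
$$|y^TX'v|=|y^T(I-X')v|\le|B_{s-1}v|/\nu'=O(\epsilon_s^2\delta_s).$$
Also $|y^TX'w_s'|\le|w_s'|$.

Conditionally on B(·) and $E_{s-1}$, the vector $w_s^\circ$ is Gaussian, with covariance of norm $O(\epsilon_s^2\delta_s^2/k_s)$. As $\dim E_{s-1}\lesssim1$ and $k_s\ge K_1$, whp $|y^TX'w_s^\circ|\le\epsilon_s^2\delta_s$ for all such y and all s.

So the cosine of the angle between $u_s$ and $E_{s-1}$ is at most $2|w_s'|/\delta_s+O(\epsilon_s^2)$. By Lemma 3 and polarization, the inner product on $E_s$ changes afterwards by a relative amount $\lesssim K_1^{-1/12}$. By Lemma 5, the cosines $\alpha_s$ at time $\tau_{t_1}$ therefore satisfy $\sum\alpha_s^2\le1/16$.

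Let Γ be the normalized Gram matrix of the $u_s$ at that time. If its leading block of order s−1 has norm at most 2, then the part of column s above the diagonal has squared length at most $2\alpha_s^2$. By induction, Γ−I has Frobenius norm at most 1/2. Since $u_s^TYu_s\asymp1/(\theta_s^2\bar\nu)$, part c) follows.

d) The range of $\Pi_0$ has dimension $\asymp K_2$, much larger than $t_1$. By Lemma 2b), whp each $\Pi_0D_*u_s$ is at distance at least $c\,\delta_s\sqrt{K_2}$ from the span of the others. Thus $|a_s|\delta_s\sqrt{K_2}\lesssim|\Pi_0D_*a|$. Now use $\theta_s\bar\nu\lesssim\delta_s\sqrt{K_2}+\bar\nu$. ∎

For any vector y, part a) gives

$$|\langle u_s,y\rangle|\lesssim\|y\|_+/\theta_s\quad(s\le t_1),\qquad\|P_{t_1}y\|_+\lesssim\|y\|_+. \tag{15}$$

Together with b) and (10), this gives $\|D_*\|\lesssim\bar\nu$. The next lemma says that the true Jacobian also obeys the second inequality in (10), up to powers of ℓ.

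**LEMMA 8.** Whp, for $D=D_*$ and for $D=D_*^T$,

$$\bar\nu\|y\|_+\lesssim\|Dy\|_-+\bar\nu|y|\qquad\text{for all }y. \tag{16}$$

**PROOF.** Call the right side Q. By (10) it suffices to bound $\|B_*y\|_-$, or $\|B_*^Ty\|_-$, by $\ell^{O(1)}Q$.

For $D_*$, write $y=a+P_{t_1}y$, so that $D_*y=D_*a+B_*P_{t_1}y$. Applying $\Pi_0$ gives $|\Pi_0D_*a|\le2Q$. By Lemma 7d), $\theta_s\bar\nu|a_s|\lesssim Q$. Lemma 7a) and b) now bound each term in
$$B_*y=D_*y-D_*a+B_*a .$$

For $D_*^T$, we have $B_*^Ty=D_*^Ty+a$ for some $a\in E_{t_1}$. Apply $X^{1/2}$, where $X=X(B_*^T,\bar\nu)$, to get $(a^TXa)^{1/2}\le2Q$. By Lemma 7c) and a), $\|a\|_-\lesssim Q$. ∎

We can now show that f is nearly linear in the early directions. Let $\mathcal B=\{z:\|z-z_*\|_+\le1\}$.

**LEMMA 9.** Whp, for all $z\in\mathcal B$ and all y, y′,
$$\|f''(z)[y,y']\|_-\lesssim\sqrt{K_2}\,\|y\|_+\|y'\|_+ .$$
If $y\in E_{t_0}$, the right side may be divided by $\theta_{t_0}\ge\sqrt{K_4/K_2}$.

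**PROOF.** Take $\|y\|_+=\|y'\|_+=1$, and let a and a′ be their coordinate vectors along $u_1,\dots,u_{t_1}$. Differentiate (5) with $t=t_1$.

By Lemma 6, (12) and (15), the first, third and fourth terms contribute $\lesssim\sqrt{K_2}$. If $y\in E_{t_0}$, then $P_{t_1}y=0$, and they contribute $\lesssim\sqrt{K_2}\,|a|\lesssim\sqrt{K_2}/\theta_{t_0}$.

The s-th summand of the second term contributes
$$\big(a_s\,\partial_{a'}+a_s'\,\partial_a+\zeta_s\,\partial_a\partial_{a'}\big)A(\zeta^{s-1})\,u_s,$$
where only coordinates j < s are differentiated. We have $\|u_s\|_+\lesssim\theta_s$, and $\theta_s(|a_j|+|a_j'|)\lesssim1$ for j ≤ s.

So the last two parts are $\lesssim\sqrt{K_2}\,|a|$, and the first is $\lesssim\sqrt{K_2}/\theta_s$. When $y\in E_{t_0}$, the first part vanishes unless $s\le t_0$. ∎

**LEMMA 10.** In the favoured run, whp:

a) For $s>t_2$ we have $\dim W_s=O(\sqrt\ell)$, $|r_s|\le1/(nK_4)$ and $|P_{W_s}\xi_s|=O(\sigma_s\ell^{1/4})$.

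b) The points $z_{t_2}$ and $\hat z$ are within $K_2^C/\sqrt n$ of $z_*$ in $\|\cdot\|_+$. With $\lambda=\lambda_{T-1}\in[K_3^{-2},K_3^{-1}]$,

$$\|f(\hat z)+\Xi\|_-\le K_2^C\lambda^4/n,\qquad\|f'(\hat z)^{-1}\|_{-\to+}\le K_2^C\sqrt n/\lambda .$$

**PROOF.** a) Put $b=\Pi(r_{s-1}+e_{s-1}+\xi_s^0)$ and $X=X(J,\sqrt{\ell/n})$. The fresh Gaussian part of b has variance $O(\sigma_s^2)$. By Lemmas 2 and 5 and induction, the rest has length $O(\sigma_s\ell^{1/4})$.

Remark 2 gives $\dim W_s\le2\operatorname{tr}X=O(\sqrt\ell)$ and, whp for all these s, $b^TXb=O(\sigma_s^2\sqrt\ell)$. Therefore

$$|w|^2\le2(n/\ell)\,b^TXb=O(\delta_s^2\ell^{-1/4}),$$

so w is not replaced by 0. By Remark 2, $Jv\in W_s$ and $|Jv|\le\sigma_s$. Hence $r_s\in W_s$, and so $|r_s|\le1/(nK_4)$.

Finally, $\xi_s-\xi_s^0=r_s-P_{W_s}b-Jv$. This vector and $P_{W_s}\xi_s^0$ both have length $O(\sigma_s\ell^{1/4})$.

b) *The late steps are short in the + norm.* For $s>t_1$ put $y_s=r_s-r_{s-1}-e_{s-1}-\xi_s$. The vectors $e_{s-1}$ and $\xi_s^0$ are independent of $B_*$. So Lemma 5, part a) and the width bound give $\|y_s\|_-\lesssim\bar\nu\delta_s$.

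Since $\Pi B_{s-1}\Delta_s=\Pi y_s$, there is $a\in E_{t_0}$ with

$$D_*(\Delta_s+a)=y_s-(B_{s-1}-B_*)\Delta_s .$$

The matrix $B_{s-1}-B_*$ is Gaussian, independent of $B_*$, with entries of variance $O(K_1/n)$. By Lemma 6 its norm is $\lesssim\bar\nu\sqrt{K_1/K_2}$. By (15),
$$\|\Delta_s\|_+\lesssim\|\Delta_s+a\|_+,\qquad|a|\lesssim\|\Delta_s+a\|_+/\theta_{t_0}.$$

Apply (16) to $\Delta_s+a$, and absorb the two small terms on the left. This gives $\|\Delta_s\|_+\lesssim\delta_s$, and so $\|z_s-z_*\|_+\lesssim\sqrt{K_1/n}$.

By Lemma 9, $D=f'(z_{T-1})$ satisfies $\|D-D_*\|\lesssim\bar\nu\sqrt{K_1/K_2}$. Hence (16) holds for D and $D^T$ as well.

*The Jacobian D is invertible.* We adapt the column-distance argument of Sankar, Spielman and Teng (2006). Let $V_0$ be spanned by the right singular vectors of $B_*$ with singular value at most $K_2\bar\nu$. It has dimension $O(K_2^2)$. Extend $u_{t_0+1},\dots,u_{T-1}$ to an orthonormal basis of $(V_0+E_{T-1})\cap E_{t_0}^\perp$.

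For each basis vector a, the column Da has an isotropic Gaussian summand of variance at least $c\,\delta_{T-1}^2$, independent of $D|a^\perp$ and of the rest of Da. For the $u_j$ this is Lemma 2b). For the other basis vectors the summand is $(B_{T-1}-B_{T-2})a$, since by (6) this increment does not enter $D|E_{T-1}$. A union bound shows that whp
$$\operatorname{dist}\big(Da,D(a^\perp)\big)\ge\delta_{T-1}/K_2^3$$
for every basis vector a.

Let y be a unit vector with $|Dy|\le\bar\nu$. By (16), $\|y\|_+\lesssim1$. So y is within o(1) of $V_0$, and its projection on $E_{t_0}$ is o(1). Some basis vector therefore has $|\langle a,y\rangle|\ge c/K_2$, which gives $|Dy|\ge\delta_{T-1}/K_2^5$.

Thus the Euclidean norm of $D^{-1}$ is at most $K_2^5\sqrt n/\lambda$. By (16) for $D^T$ and duality, $|D^{-1}y|\le K_2^C(\sqrt n/\lambda)\|y\|_-$ for all y. By (16) for D,

$$\|D^{-1}\|_{-\to+}\le K_2^C\sqrt n/\lambda. \tag{17}$$

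*The dropped equations are restored.* By (3) at $s=t_1$, we have $\|f(z_*)\|_-\le K_2^C/n$. Taylor's formula gives a bound of the same form for $f(z_T)$, and one also holds for Ξ. Moreover,
$$\|r_T+e_T\|_-\lesssim\sqrt{K_2}\,\delta_T^2=\sqrt{K_2}\,\lambda^4/n .$$

By (4), $\|D_*\chi\|_-\le K_2^C/n$. Since $|\chi|\lesssim\|\chi\|_+/\theta_{t_0}$, (16) yields $\|\chi\|_+\le K_2^C/\sqrt n$. Now

$$f(\hat z)+\Xi=r_T+e_T+\int_0^1\big(f'(z_T+t\chi)-D_*\big)\chi\,dt .$$

By the second statement of Lemma 9, the integral has norm at most $K_2^C/(n\sqrt{K_4})=o(\lambda^4/n)$. This proves the residual bound.

Lemma 9, applied along $\Delta_T$ and then along χ, also gives
$$\|f'(\hat z)-D\|\le K_2^C\big(\lambda^2+K_4^{-1/2}\big)/\sqrt n .$$
The product of this bound with (17) is o(1). The bound on the inverse follows. ∎

It remains to pass from the favoured run to the true ones. We use the inequality of Gebelein (1941) in its vector form, which follows from the Hermite expansion. If U and U′ are jointly Gaussian standard vectors with cross-covariance ϱI, then any two functions of U and of U′ with finite variance have correlation at most |ϱ|.

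**PROOF OF THEOREM 2.** Call a run *good* if it satisfies the conclusions of Lemmas 9 and 10b), and the unit ball of its + norm has width $\lesssim\sqrt{K_2}$. The *seed* of a run consists of O, the $\beta_s$, and the auxiliary coefficients used to define $B_*$. Goodness is determined by f, the seed and the $\xi_s$.

*Separating the runs.* Let x be the unit vector corresponding to $z_{t_2}$, and put $\phi=x^{\otimes d}$. Let $\mathcal V$ be the span of the eigenvectors of $\mathbb E[\phi\phi^T\mid f]$ with eigenvalue at least $n^{-1/2}$. This matrix has trace 1, so $\dim\mathcal V\le\sqrt n$. Let φ″ be the component of φ orthogonal to $\mathcal V$. For distinct runs i and j,

$$\mathbb E\langle\phi_i'',\phi_j''\rangle^2\le n^{-1/2}. \tag{18}$$

We claim that whp $|\phi''|\ge c$. The starting point $x^0$ of the run is uniform on the sphere and independent of f. Put $\phi^0=(x^0)^{\otimes d}$.

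The squared Frobenius norm of $\mathbb E\,\phi^0\phi^{0T}$ is the 2d-th moment of one coordinate of $x^0$, which is at most $3/n^2$. So the projection of $\phi^0$ on $\mathcal V$ has mean square $O(n^{-1/2})$. On the other hand, $\langle\phi,\phi^0\rangle=\psi(q_{t_2})^{-1/2}$ is bounded below by a positive constant. This proves the claim.

Split the coefficient tensors of each $g_s$ along $\mathcal V$ and $\mathcal V^\perp$, writing $g_s=g_s'+g_s''$. Correspondingly $\xi_s=\xi_s'+\xi_s''$. Given f and the seed, all these vectors are independent isotropic Gaussians. When $|\phi''|\ge c$, the variance of $\xi_s''$ is $\asymp\sigma_s^2$.

*The chance of one run.* Let $\mathcal D$ consist of f, the seed and the $\xi_s'$. Realize the favoured run by taking $\xi_s^0=\xi_s'+\xi_s''$ and making the alteration in $W_s$ to $\xi_s''$ alone. Then $\mathcal D$ has the same law in the favoured and true runs.

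Condition on $\mathcal D$ and the earlier steps. The two laws of $\xi_s''$ agree on the component orthogonal to $W_s$. Given that component, the component in $W_s$ is Gaussian in the true run, and uniform on a ball of radius $1/(nK_4)$ in the favoured run.

In the favoured run, whp $|P_{W_s}\xi_s''|=O(\sigma_s\ell^{1/4})$. This follows from Lemma 10a), because $W_s$ is independent of $\xi_s'$ given f and the seed. Since $\dim W_s=O(\sqrt\ell)$, the Gaussian density there is at least $\exp(-O(\sqrt\ell\,\omega^5))$ times the uniform density.

There are at most ω such steps, so the product of these ratios is at least 2p, where $p=2^{-\lceil\ell^{3/4}\rceil}$. The favoured run is whp good and satisfies these bounds. By Markov's inequality, whp over $\mathcal D$,

$$|\phi''|\ge c\qquad\text{and}\qquad\Pr(\text{the true run is good}\mid\mathcal D)\ge p. \tag{19}$$

*Some run is good.* Whp at least M/2 runs satisfy (19). By (18), whp also
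$$\sum_{i\ne j}|\langle\phi_i'',\phi_j''\rangle|\le M^2n^{-1/5}.$$

Condition on f, all the seeds, and the $g_s'$. The number of good runs among those satisfying (19) has mean at least Mp/2. The standardized vectors $(\xi_s'')_s$ of runs i and j have cross-covariance $\langle\phi_i'',\phi_j''\rangle I/(|\phi_i''||\phi_j''|)$. By Gebelein's inequality, the variance of this number is at most $M+O(M^2n^{-1/5})$.

Since $M=p^{-3}$ and $p=n^{-o(1)}$, the variance is $o(M^2p^2)$. So whp some run is good.

*A good run finds a root.* The norms and the ball $\mathcal B$ of a run are independent of the $g_s$. Apply Lemma 6, Markov's inequality, and a union bound over the $n^{o(1)}$ runs. Whp, in every run satisfying the width bound, the first and second derivatives of each $g_s$ have norm at most $n^{1/10}$ on $\mathcal B$.

Up to a constant factor,

$$F(z)=f(z)+\Xi+\sum_s\sigma_s\big(g_s(z)-g_s(z_{t_2})\big).$$

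In a good run the last sum has norm at most $n^{-1.3}$ at $\hat z$, and its first two derivatives have norm at most $n^{-0.8}$. It is therefore negligible in Lemmas 9 and 10b).

So Theorem 1 applies to F at $\hat z$ in the norms ±, with
$$\Lambda\|F(\hat z)\|_-/\mu^2\le K_2^C\lambda^2=o(1).$$
The final Newton steps come within $2^{-(nd)^3}$ of a real root, at which the inverse Jacobian has Euclidean norm at most n.

At a root x, the vector x lies in the kernel of F′(x). So restricting to $x^\perp$, instead of to the directions of the chart, cannot decrease the least singular value. Normalizing x costs a bounded factor, because $\psi(|z|^2)=O(1)$. Whp $\|F\|\le2\sqrt N\le n2^{n+d}$, and hence the test (1) is passed.

*The count of operations.* A run makes $\ell^{O(1)}\log d$ evaluations of systems and Jacobians, and as many matrix decompositions. An evaluation costs O(N) operations (Bürgisser and Cucker 2013, Chapter 16).

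Exact singular value decompositions are not needed. To choose v and $W_s$ and to carry out step b), it suffices to decompose a matrix that is computed from J and lies within $n^{-10}$ of it. Jacobi's method does this in $n^3\ell^{O(1)}$ operations. The extra errors in $r_s$ and X are at most $n^{-8}$, well below the errors allowed above. The test (1) is an exact semidefiniteness test. Since $N\ge n^3/2$, multiplying by M gives the stated bound. ∎

**Comparing the algorithms.** Goldstein's version of Smale's method takes a number of steps proportional to his smoothness parameter S, apart from a doubly logarithmic factor. That parameter is finite only if the Jacobian stays invertible. RGN makes no such assumption. Most of each early step lies along the *most singular* direction of the Jacobian, where motion costs little residual and renews the nearly singular subspace.

For Kostlan systems of a common degree, the position is as follows.

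| Method | Field | Equations in n+1 unknowns | Operations |
|---|---|---|---|
| Lairez (2020) | ℂ | n | N·poly(n,d), on average |
| Montanari and Subag (2024), d up to about n² | ℝ | $n-O(\sqrt{n\log n})$ | poly(N), success whp |
| Montanari and Subag (2024), larger d | ℝ | n | poly(N), success whp |
| RGN, any d ≥ 2 | ℝ | n | $N^{1+o(1)}$, success whp |

Our estimates take effect only for very large n, and we make no practical claim for the constants. Unequal degrees and the removal of the random draws are not treated here.
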